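\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\VaR}{VaR}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}

\title{Least Achievable Phase Variance in Wide Area Control of\\
Lightly Damped Nonlinear Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least phase variances that causal wide-area control can achieve in the nonlinear swing equations of a generic lossless network with a uniform damping-to-inertia ratio. The results are asymptotic. Phase fluctuations have size $\sigma\to0$, the damping and the information rate of the sensors are of order $\sigma^\alpha$, the time-delay is fixed, and variances are averaged over a long finite horizon. The linearized model imposes one Riccati inequality on each oscillation mode. For the nonlinear network, and all controllers that keep the scaled fourth moments bounded, these inequalities persist when $\alpha<1$, and their sum holds for every $\alpha$. The sum is the only constraint that survives at very light damping: any variance profile that satisfies it strictly is matched or improved, for large $\alpha$, by delayed feedback and a vanishing open-loop dither acting across one line. For identical machines without sensors, the optimal mean variance is proportional to the mean of $\lambda^{-1}$ over the nonzero Laplacian eigenvalues when $\alpha<1$, and to the squared mean of $\lambda^{-1/2}$ when $\alpha>1$. On square lattices, with $\sigma\to0$ taken first, the former grows with the size of the network and the latter does not.
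\end{abstract}

\section{Introduction}

Power networks operate under persistent random imbalances between generation and demand. These imbalances excite electromechanical oscillations, and the slow inter-area modes can drive distant generators far out of phase. Wide-area control (WAC) counters such oscillations with remote measurements \cite{dorfler}, which arrive late and carry noise. A basic question is how small the phase differences can be made with a given network and given sensors.

Somarakis, Liu and Motee \cite{slm} posed this question in terms of the value-at-risk of phase incoherence. For the linearized swing equations and static gains that commute with the network Laplacian, they expressed the risk through the phase variances, and showed that delay and measurement noise keep those variances above a positive limit. Related limits hold in consensus networks \cite{sgm,lpsm}. They complement the theory of network coherence, in which variances are governed by effective resistance and diverge on large one- and two-dimensional lattices \cite{bamieh,siami}. All of these results concern linear models, where the Kalman predictor bounds the performance of every causal controller. One would expect the same bound for the actual network once the fluctuations are small. For nonlinear swing dynamics, Chertkov \cite{chertkov} recently obtained computable lower bounds for a state-feedback problem with a control penalty. They do not address the limit imposed by the sensors.

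In this work, we show that the expectation fails in lightly damped networks, and we find the limit that takes its place. Let the phase fluctuations have size $\sigma\to0$. Let the damping and the information rate of the sensors be of order $\sigma^\alpha$, with the delay fixed. In the linearized model, the scaled variance $p_l$ of mode $l$ obeys a scalar Riccati inequality $\phi_l(p_l)\le0$. For a generic lossless network with a uniform damping-to-inertia ratio, and controllers with bounded scaled fourth moments, we prove the following about time-averaged variances.
\begin{itemize}
\item If $\alpha<1$, every inequality $\phi_l(p_l)\le0$ remains valid, and these bounds are tight.
\item For every $\alpha$, the single inequality $\sum_l\phi_l(p_l)\le0$ is valid.
\item Every profile with $\sum_l\phi_l(p_l)<0$ is matched or improved when $\alpha$ is large enough. If $p_l$ is inversely proportional to the modal frequency, every $\alpha>1$ suffices.
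\end{itemize}
Linearization therefore gives the wrong limit as soon as the attainable damping ratio is small, by a power of $\sigma$, compared with the phase fluctuation in radians. The discrepancy is an unbounded factor over families of lattices.

The two halves of the argument have antecedents in physics. The summed inequality is an entropy balance of the kind known in filtering \cite{mwz,mitter} and feedback cooling \cite{horowitz}, and its proof follows the change-of-measure pattern of fluctuation theorems \cite{sagawa}. A cooling limit for one oscillator with controlled stiffness is given in \cite{odajima}. Coupling two modes by a drive at their difference frequency is the principle of sideband cooling \cite{aspelmeyer} and parametric anti-resonance \cite{dohnal}; see also vibrational control \cite{meerkov} and parametric resonance in networks \cite{chikmagalur}. Random resonant forcing is known to cause diffusion along selected paths in phase space \cite{kennel}, and it can drive a two-level heat pump near Carnot efficiency \cite{segal}. Our contribution is to prove that, in the regime above, the entropy bound describes the whole achievable region of a network, to locate the threshold $\alpha=1$, and to show that the sinusoidal power flow generically supplies all the resonances that are needed.

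\section{Mathematical Notations}

The standard basis vectors are $\mathbf e_l$, and $\ii$ is the imaginary unit. Inequalities between vectors are entrywise, and $\succeq$ is the semidefinite order. A vector field $X$ acts on functions by $Xf=X\cdot\nabla f$. A quantity is $O(\sigma^\infty)$ if it is $O(\sigma^q)$ for every $q$.

\vspace{1mm}
\emph{Algebraic Graph Theory:} Graphs are simple and connected, with $n\ge3$ nodes, and $m=n-1$. The edge $e=(i,j)$ has incidence vector $\iota_e=\mathbf e_i-\mathbf e_j$. Weights $\ell_e>0$ define the Laplacian $L=\sum_e\ell_e\iota_e\iota_e^T$.

\vspace{1mm}
\emph{Probability Theory:} For a real random variable $X$ and $\varepsilon\in(0,1)$, let $\VaR_\varepsilon(X)=\inf\{s\ge 0:\mathbb P(|X|>s)\le\varepsilon\}$. Its value for a standard normal variable is $\nu_\varepsilon$.

\section{Nonlinear Power Networks with Time-Delayed Control}

Consider $n$ generators that obey the lossless swing equations
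\begin{equation}\label{eq:swing}
J_i\ddot\theta_i=-\delta\gamma J_i\dot\theta_i+P_i-\sum_j\bar\ell_{ij}\sin(\theta_i-\theta_j)+\sigma u_i+\sigma\sqrt\delta\,\eta_i\dot W_i .
\end{equation}
The inertias $J_i$, the noise levels $\eta_i$ and the capacities $\bar\ell_e$ of the lines are positive, $\gamma\ge0$, and $W$ is a standard Brownian motion. The parameter $\sigma$ sets the size of the fluctuations and $\delta$ sets their relaxation rate. The injections $P_i$ are those that produce an equilibrium $\theta^*$ with $|\iota_e^T\theta^*|<\pi/2$ on every line.

\subsection{Modal Coordinates}

Put $\ell_e=\bar\ell_e\cos(\iota_e^T\theta^*)$, $t_e=\tan(\iota_e^T\theta^*)$ and $J=\diag(J_i)$. Let $\lambda_1\le\dots\le\lambda_m$ be the nonzero eigenvalues of $J^{-1}L$, with $\Lambda=\diag(\lambda_l)$ and $\omega_l=\sqrt{\lambda_l}$. The corresponding eigenvectors form the columns of $Q=[q_{il}]$, normalized by $Q^TJQ=I$. Define $x=\sigma^{-1}Q^TJ(\theta-\theta^*)$, $v=\dot x$ and $\xi=(x,v)$. The deviation of $\theta_i-\theta_j$ from its nominal value is $\sigma x^{(i,j)}$, where
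\[
x^{(i,j)}=\sum_l(q_{il}-q_{jl})x_l .
\]
With $b_e=Q^T\iota_e$, the restoring force is the gradient
\[
\nabla V(x)=\sum_e\ell_eb_e\big[\sin(b_e^Tx)+t_e\big(\cos(b_e^Tx)-1\big)\big].
\]
Its scaled nonlinear part $F_\sigma(x)=\sigma^{-1}\nabla V(\sigma x)-\Lambda x$ is globally Lipschitz and is $O(\sigma|x|^2)$. Without any approximation, \eqref{eq:swing} gives
\begin{equation}\label{eq:model}
d\xi=A\xi\,dt+B\big[-\delta\gamma v\,dt-F_\sigma(x)\,dt+dU+\sqrt\delta\,G\,dW\big],\qquad
A=\begin{bmatrix}0&I\\-\Lambda&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix},
\end{equation}
where $G=Q^T\diag(\eta_i)$ and $U_t=\int_0^tQ^Tu\,ds$. The \emph{linearized model} is \eqref{eq:model} with $F_\sigma$ deleted.

\subsection{Measurements and Causal Control}

The sensors read linear combinations of phase differences and frequency differences,
\begin{equation}\label{eq:obs}
dY=\sqrt\delta\,C\xi\,dt+dW',\qquad Y_0=0,\qquad C=[\,C_x~~C_v\,],
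\end{equation}
where $W'$ is another standard Brownian motion. With this scaling, the damping that feedback can usefully add is also of order $\delta$. The case $C=0$ is allowed.

A \emph{controller} produces a continuous process $U$ with $U_0=0$. The value $U_t$ is a measurable function of a random seed and of $(Y_s)_{s\le t-\tau}$, where $\tau\ge0$ is the delay. We require $|U_t|\le\mathrm{const}\cdot(1+\sup_{s\le t}|Y_s|)$ on the horizon $[0,T]$, with an arbitrary constant that may depend on $\sigma$, and we consider any solution of the closed loop. This class includes static delayed gains as in \cite{slm}, linear dynamic controllers, and nonlinear controllers with bounded output. The seed, $\xi_0$, $W$ and $W'$ are independent. A controller \emph{acts across the line} $e_0$ if $u$ is always a multiple of $\iota_{e_0}$.

The excitation and the visibility of mode $l$ are
\[
g_l=(GG^T)_{ll}>0,\qquad c_l=|C_x\mathbf e_l|^2+\lambda_l|C_v\mathbf e_l|^2 .
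\]

\begin{assum}\label{as:regime}
We let $\sigma\to0$ with $\delta=\sigma^\alpha$ and $T=\sigma^{-\alpha'}$, where $0<\alpha<\alpha'$. All other data are fixed, including $\tau$ and the law of $\xi_0$, which is a nondegenerate Gaussian. The $\lambda_l$ are distinct, and $\gamma+c_l>0$ for every $l$.
\end{assum}

The horizon is thus much longer than the relaxation time $1/\delta$. It is kept finite because rare phase slips affect the behavior at infinite time.

\subsection{Problem Statement}

For a process $Z_t$, write $\langle Z\rangle=T^{-1}\int_0^T\E Z_t\,dt$. The \emph{averaged law} of $x$ is its law at a uniformly distributed time in $[0,T]$. A \emph{policy} is a family of controllers indexed by $\sigma$. It is \emph{regular} if $\langle|x|^4\rangle$ stays bounded as $\sigma\to0$. We seek the least limits of $\langle xx^T\rangle$ over regular policies. This matrix is taken about the nominal equilibrium, so any motion forced by the controller counts against it.

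\section{Resonant Coupling of Modes}

This section prepares the resonances used by our controllers. Fix a line $e_0$ and write $b=b_{e_0}=(\beta_1,\dots,\beta_m)^T$. Suppose that the $\omega_l$ are rationally independent. For $k\ne l$, define a formal series $w=\sum_{r,s\ge0}w_{rs}z_1^rz_2^s$ with coefficients in $\mathbb R^m$ by $w_{00}=0$, $w_{10}=\mathbf e_k$, $w_{01}=\mathbf e_l$ and
\begin{equation}\label{eq:rec}
\big(\Lambda-(r\omega_k-s\omega_l)^2I\big)w_{rs}=-[F_1(w)]_{rs},\qquad r+s\ge2 .
\end{equation}
The bracket denotes the coefficient of $z_1^rz_2^s$, which involves only terms of $w$ of lower degree. The vector $w_{rs}$ is the leading amplitude of the free motion at the combination frequency $r\omega_k-s\omega_l$.

\begin{assum}\label{as:generic}
The $\omega_l$ are rationally independent, every $\beta_l$ is nonzero, and $b^Tw_{rs}\ne0$ for all $k\ne l$ and $r,s\ge1$.
\end{assum}

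\begin{prop}\label{prop:generic}
For every graph, every choice of inertias and every line $e_0$, Assumption \ref{as:generic} holds for Lebesgue almost every $(\bar\ell,\theta^*)$.
\end{prop}

Let $x(t;z)$ solve $\ddot x=-\nabla V(x)$ with initial data $z_l=x_l+\ii v_l/\omega_l$. To first order, a small force $\psi(t)b$ applied during $[0,T_0]$ has the same effect as moving the initial point along the Hamiltonian field of
\[
h_\psi(z)=-\int_0^{T_0}\psi(t)\,b^Tx(t;z)\,dt .
\]

\begin{lem}\label{lem:pulse}
Suppose that Assumption \ref{as:generic} holds. For all $T_0>0$, $k\ne l$, $r,s\ge1$ and $\varsigma\in\mathbb C$, there is a smooth real pulse $\psi$ with $h_\psi(z)=\mathrm{Re}(\varsigma z_k^r\bar z_l^s)+O(|z|^{r+s+1})$.
\end{lem}

\section{Least Risk of Phase Incoherence}

\subsection{The Achievable Region}

Define
\begin{equation}\label{eq:region}
\phi_l(p_l)=\frac{g_l}{\lambda_lp_l}-2\gamma-c_lp_l,\qquad
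\mathcal P=\Big\{p\in(0,\infty)^m:\ \sum_{l=1}^m\phi_l(p_l)\le0\Big\}.
\end{equation}
Up to a factor $\delta/2$, the three terms of $\phi_l$ are the rates at which entropy is injected by the noise, removed by damping, and removed by measurement. Each $\phi_l$ is strictly decreasing and has one positive zero $p_l^\lin$. The vector $p^\lin$ is just one point on the boundary of the convex set $\mathcal P$.

\begin{thm}\label{thm:lower}
Suppose that Assumption \ref{as:regime} holds, and let $\Sigma$ be a limit point of $\langle xx^T\rangle$ under a regular policy.
\begin{itemize}
\item[(i)] For every $\alpha>0$, there is $p\in\mathcal P$ with $\Sigma\succeq\diag(p)$.
\item[(ii)] If $\alpha<1$, then $\Sigma\succeq\diag(p^\lin)$. In the linearized model this holds for every $\alpha$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:upper}
Suppose that Assumptions \ref{as:regime} and \ref{as:generic} hold.
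\begin{itemize}
\item[(i)] Let $p>0$ satisfy $\sum_l\phi_l(p_l)<0$, and let $\omega_mp_m/(\omega_lp_l)=r_l/s_l$ with positive integers $r_l,s_l$ for $l<m$. Put $\alpha_0=1$ if all $\omega_lp_l$ are equal, and $\alpha_0=4\max_l(r_l+s_l)-6$ otherwise. If $\alpha>\alpha_0$, there is a policy under which the averaged law of $x$ converges, with all moments, to $\mathcal N(0,\diag(p'))$, where $p'\le p$ is a multiple of $p$.
\item[(ii)] If $p>p^\lin$, then for every $\alpha>0$ there is a policy with such a limit for some $p'\le p$.
\end{itemize}
These policies act only across $e_0$, and they keep $\sup_{t\le T}\E|\xi_t|^q$ bounded for every $q$. They consist of a linear delayed feedback with a cut-off for large signals and, in (i), an open-loop dither whose amplitude in \eqref{eq:swing} is $o(\sigma)$.
\end{thm}

The vectors allowed in (i) are dense in $\mathcal P$. Hence $\mathcal P$ is exactly the closure of the set of variance bounds on $x_1,\dots,x_m$ that regular policies can meet in the limit for some $\alpha$. For each $\alpha<1$, the corresponding set is $\{p\ge p^\lin\}$. Neither set depends on the fixed delay, and one actuator does as well as actuators at all generators.

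\subsection{Risk Evaluation}

The risk index of \cite{slm} is a nondecreasing function of the value-at-risk of a phase difference, so we work with the latter. Let
\[
s_{ij}^2=\inf_{p\in\mathcal P}\sum_l(q_{il}-q_{jl})^2p_l .
\]

\begin{cor}\label{cor:risk}
Suppose that Assumptions \ref{as:regime} and \ref{as:generic} hold. Under a regular policy, every limit of the averaged law of $x^{(i,j)}$ has second moment at least $s_{ij}^2$ and satisfies $\sup_\varepsilon\VaR_\varepsilon/\nu_\varepsilon\ge s_{ij}$. For every $s>s_{ij}$ and all large $\alpha$, some regular policy has a Gaussian limit with $\VaR_\varepsilon\le\nu_\varepsilon s$ for all $\varepsilon$. If $C=0$, then
\begin{equation}\label{eq:pair}
s_{ij}^2=\frac1{2\gamma m}\Big(\sum_l|q_{il}-q_{jl}|\sqrt{g_l/\lambda_l}\Big)^2 .
\end{equation}
\end{cor}

The linearized counterpart of \eqref{eq:pair} is $(2\gamma)^{-1}\sum_l(q_{il}-q_{jl})^2g_l/\lambda_l$, which for identical machines is proportional to the effective resistance between $i$ and $j$. The nonlinear limit replaces a Euclidean norm by an $\ell^1$ norm divided by $\sqrt m$. The gain in variance approaches a factor $m$ when one inter-area mode dominates the pair.

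\section{Fundamental Limits and Trade-Offs}

We now take identical machines, $J=I$ and $\eta_i=\eta$, and identical phase sensors, $C=\sqrt c\,[\,Q~~0\,]$ with $c\ge0$. Then $g_l=\eta^2$, $c_l=c$ and $|x|^2=n^{-1}\sum_{i<j}(x^{(i,j)})^2$. Let $\mathcal J(\alpha)$ be the infimum of $\limsup_{\sigma\to0}\langle|x|^2\rangle/m$ over regular policies, and put
\[
\Psi(s)=\frac{\eta^2s^2}{\gamma+\sqrt{\gamma^2+c\eta^2s^2}},\qquad\bar s=\frac1m\sum_l\lambda_l^{-1/2}.
\]

\begin{thm}\label{thm:threshold}
Under Assumptions \ref{as:regime} and \ref{as:generic}, for identical machines and identical phase sensors,
\[
\mathcal J(\alpha)=\begin{cases}\dfrac1m\displaystyle\sum_l\Psi(\lambda_l^{-1/2})&\text{if }0<\alpha<1,\\[4mm]
\Psi(\bar s)&\text{if }\alpha>1 .\end{cases}
\]
For $c=0$, the two values are $\frac{\eta^2}{2\gamma}\cdot\frac1m\sum_l\lambda_l^{-1}$ and $\frac{\eta^2}{2\gamma}\big(\frac1m\sum_l\lambda_l^{-1/2}\big)^2$.
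\end{thm}

When $\gamma>0$, the function $\Psi$ is strictly convex, so the optimum drops at $\alpha=1$. Beyond the threshold, the optimal profile gives every mode the same mean action $\omega_lp_l$. The uncontrolled network instead gives every mode the same mean energy $\lambda_lp_l$.

The gain involves a trade-off between distant and adjacent generators. If $c=0$, Theorem \ref{thm:lower}(i) and the inequality of arithmetic and harmonic means give
\[
\sum_e\ell_e\,b_e^T\Sigma b_e=\tr(\Lambda\Sigma)\ge\sum_l\lambda_lp_l\ge\frac{m\eta^2}{2\gamma}.
\]
The right side is the open-loop value, and equality forces $p=p^\lin$. Thus, without sensors, lowering the variance of any mode raises the weighted sum of the variances across the lines.

\section{Case Studies}

Assumptions \ref{as:regime} and \ref{as:generic} are in force in this section.

\subsection{Chains and Square Lattices}

Take identical machines without sensors on a path or a square grid with $n$ nodes, with weights $\ell_e\in[1/2,2]$. In the linearized model, the least variance of a pair is $\eta^2/(2\gamma)$ times its effective resistance. For the most distant pair, this is of order $n$ on the path and $\log n$ on the grid.

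For any $\alpha>1$, Theorem \ref{thm:upper} approaches the profile $p_l=\eta^2\bar s/(2\gamma\omega_l)$. The variance of the pair $(i,j)$ under this profile is
\[
\frac{\eta^2\bar s}{2\gamma}\,(\mathbf e_i-\mathbf e_j)^TL^{-1/2}(\mathbf e_i-\mathbf e_j),
\]
with the power taken on the complement of the constants. By operator monotonicity of the square root, replacing all weights by one changes this by a bounded factor. The normalized eigenvectors are then products of cosines, with squared entries at most $4/n$, so the variance is $O(\bar s^2)$. The eigenvalues are of order $k^2/n^2$ on the path and $(k_1^2+k_2^2)/n$ on the grid, which gives $\bar s=O(\log n)$ and $\bar s=O(1)$, respectively. One open-loop policy therefore gives \emph{all} pairs a limiting variance $O(\log^2n)$ on the path and $O(1)$ on the grid. Here $\sigma\to0$ is taken before $n\to\infty$.

\subsection{A Poorly Observed Mode}

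Let $\gamma=0$ and let the sensors be arbitrary, with all $c_l>0$. The linear limit $p_l^\lin=\sqrt{g_l/(\lambda_lc_l)}$ diverges as mode $l$ becomes unobservable. For every $\alpha>1$, the nonlinear network can approach
\[
p_l=\frac1{\omega_l}\Big(\sum_k\frac{g_k}{\omega_k}\Big)^{1/2}\Big(\sum_k\frac{c_k}{\omega_k}\Big)^{-1/2}.
\]
This stays bounded as long as some mode remains well observed.

\section{Discussion}

The limits of \cite{slm} concern the linearized model, and our results do not contradict them. They show when limits of that kind carry over to the swing equations. A dither of amplitude $a$ displaces the phases by order $a$ and can exchange action between two modes at a rate of order $a$. It is both negligible and effective when $\delta\ll a\ll\sigma$, which explains the threshold.

The results are asymptotic for a fixed network, and we make no claim about the gain at given operating values. The controllers need accurate modal frequencies. They also use nonzero power flows, since an unloaded equilibrium has $w_{11}=0$ and violates Assumption \ref{as:generic}. The gain in average variance is modest when the spectrum is narrow: for the IEEE-39 eigenvalues listed in \cite{slm}, the two sensorless formulas of Theorem \ref{thm:threshold} differ by about $6\%$. We have not treated the critical case $\alpha=1$, delays as long as $1/\delta$, or policies with unbounded fourth moments. Corollary \ref{cor:risk} bounds the risk over all confidence levels together, and it does not exclude a further gain at a single level.

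\appendix[Proofs]

\subsection{Proposition \ref{prop:generic}}

The change of parameters $(\bar\ell,\theta^*)\mapsto(\ell,\theta^*)$ is a diffeomorphism. Almost every $\ell$ has entries that are algebraically independent over the countable field $\mathbb F=\mathbb Q(J_1,\dots,J_n)$. Fix such an $\ell$. It suffices to prove the claim for almost every $\theta^*$.

\vspace{1mm}
\noindent\emph{Step 1: Irreducibility.}
Regard $\mathcal D(\lambda)=\det(\lambda I-J^{-1}L)/\lambda$ as a polynomial in $\lambda$ and the weights. It is homogeneous, monic in $\lambda$, and of degree one in each $\ell_e$. Suppose that it has two nonconstant monic factors over $\mathbb F(\ell)$. By Gauss's lemma, they are homogeneous polynomials, and each $\ell_e$ occurs in exactly one of them. Each factor contains some weight, because $\mathcal D(0)\ne0$. The sum of the squared roots then contains no product $\ell_e\ell_f$ of weights from different factors. But this sum is $\sum_{e,f}\ell_e\ell_f(\iota_e^TJ^{-1}\iota_f)^2$, which contains $\ell_e\ell_f$ whenever $e$ and $f$ share a node. This contradicts connectedness. Hence $\mathcal D$ is irreducible, and the $\lambda_l$ are distinct.

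The function
\[
\mathcal G(\nu)=\ell_{e_0}\,\iota_{e_0}^T(L-\nu^2J)^{-1}\iota_{e_0}=\sum_j\frac{\ell_{e_0}\beta_j^2}{\lambda_j-\nu^2}
\]
is a nonzero, strictly proper rational function of $\nu^2$ over $\mathbb F(\ell)$. Its denominator divides $\mathcal D$ and therefore equals $\mathcal D$. Thus every $\beta_j\ne0$.

\vspace{1mm}
\noindent\emph{Step 2: Transfer to separated scales.}
Let $\ell'$ be any other positive, algebraically independent weight vector. The isomorphism $\mathbb F(\ell)\to\mathbb F(\ell')$ extends to a field embedding that sends the $\omega_j$ to the $\omega_j'$, up to order and signs. By irreducibility, we may require that a given $\lambda_k$ goes to the largest eigenvalue $\lambda_m'$.

Choose a spanning tree with edges $e_1,\dots,e_m=e_0$. Take such vectors $\ell'$ with $\ell'_{e_j}\in[S^j,2S^j]$ and all other weights in $[1,2]$, and let $S\to\infty$. The differences across the tree edges are coordinates modulo constants, so the min-max principle shows that $\lambda_j'$ is of order $S^j$. A fixed nontrivial integer relation among the $\omega_j$ cannot hold for the $\pm\omega_j'$, in any order, when $S$ is large. Hence the $\omega_j$ are rationally independent.

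\vspace{1mm}
\noindent\emph{Step 3: A scalar recursion.}
For $k\ne l$, put $\Xi_{00}=0$, $\Xi_{10}=\Xi_{01}=1$ and
\[
\Xi_{rs}=\mathcal G(r\omega_k-s\omega_l)\sum_{r'=0}^r\sum_{s'=0}^s\Xi_{r's'}\,\Xi_{r-r',s-s'},\qquad r+s\ge2 .
\]
We claim that $\Xi_{rs}\ne0$ for $r\ge1$. Since $\mathcal G$ is even, Step 2 reduces this to the weights $\ell'$ with $S$ large, with $\omega_k$ replaced by $\omega_m'$ and $\omega_l$ by any $\varpi=\pm\omega_j'$, $j<m$. Drop the primes and put $\varrho=\omega_m/\varpi$, so that $|\varrho|\to\infty$.

The identity $\Lambda=\sum_e\ell_eb_eb_e^T$ gives $\ell_{e_0}\beta_j^2\le\lambda_j$. As $|b_e|^2=\iota_e^TJ^{-1}\iota_e$ is fixed, it also gives $\ell_{e_0}\beta_m^2/\lambda_m\to1$. Consequently,
\[
\mathcal G(r\omega_m-s\varpi)=\begin{cases}O(1)&r=0,\ s\ge2,\\ (1+o(1))\,\varrho/(2s)&r=1,\ s\ge1,\\ (1-r^2)^{-1}+o(1)&r\ge2 .\end{cases}
\]
Thus $\Xi_{0s}=O(1)$. Induction on $r+s$ gives, for $r\ge1$,
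\[
\Xi_{rs}=\varrho^s\Big(a_r\frac{r^s}{s!}+o(1)\Big),\qquad a_1=1,\quad a_r=\frac1{1-r^2}\sum_{j=1}^{r-1}a_ja_{r-j}.
\]
Indeed, for $r=1$ the dominant part of the double sum is $2\,\Xi_{01}\Xi_{1,s-1}$. For $r\ge2$, the terms with $r'\in\{0,r\}$ are $O(|\varrho|^{s-1})$, and the others are summed by the binomial theorem. The number $a_r$ is nonzero, with sign $(-1)^{r-1}$. This proves the claim.

\vspace{1mm}
\noindent\emph{Step 4: The operating point.}
Return to the original $\ell$. By induction in \eqref{eq:rec}, $w_{rs}$ is a polynomial in the $t_e$, of degree at most $r+s-1$ in $t_{e_0}$. Only the term $-\frac12\ell_{e_0}t_{e_0}b\,(b^Tw)^2$ of $F_1(w)$ contributes to the top degree. The coefficient of $t_{e_0}^{r+s-1}$ in $b^Tw_{rs}$ is therefore $2^{1-r-s}\beta_k^r\beta_l^s\,\Xi_{rs}\ne0$.

Give the endpoints of $e_0$ the phases $\pm\varphi$ and all other nodes the phase zero. As $\varphi\uparrow\pi/4$, we have $|t_{e_0}|\to\infty$ while the other $t_e$ stay bounded. So $b^Tw_{rs}$ is a real-analytic function of $\theta^*$ that does not vanish identically on the convex set of admissible equilibria. Its zeros form a null set, and there are countably many such conditions. \hfill$\blacksquare$

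\subsection{Lemma \ref{lem:pulse}}

Let $x^{[j]}(t)$ be the Taylor term of $x(t;z)$ of degree $j$ in $(z,\bar z)$. Then $x_l^{[1]}=\mathrm{Re}(z_le^{-\ii\omega_lt})$. For $j\ge2$, the expression $\ddot x^{[j]}+\Lambda x^{[j]}$ is a sum of products of lower terms whose degrees add up to $j$. By induction, $x^{[j]}$ is a finite combination of functions $t^qe^{-\ii(\mathbf n\cdot\omega)t}$ with $\mathbf n\in\mathbb Z^m$ and $|\mathbf n|_1\le j$.

A term with $|\mathbf n|_1=j\ge2$ is nonresonant. It arises only from products of terms that also have this extremal property, with no cancellation between their indices. Hence, up to degree $r+s$, the index $\mathbf n=r\mathbf e_k-s\mathbf e_l$ occurs only in the term
\[
2^{-r-s}\,w_{rs}\,z_k^r\bar z_l^s\,e^{-\ii(\mathbf n\cdot\omega)t},
\]
whose coefficient is given by \eqref{eq:rec}. The index $-\mathbf n$ occurs only in the conjugate term. The finitely many functions of $t$ that appear are linearly independent on $[0,T_0]$, and their set is closed under conjugation. We can therefore choose a smooth real $\psi$ that has any prescribed integral against $e^{-\ii(\mathbf n\cdot\omega)t}$ and is orthogonal to all these functions except that one and its conjugate. Since $b^Tw_{rs}\ne0$, the lemma follows. \hfill$\blacksquare$

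\subsection{Theorem \ref{thm:lower}}

Let $\hat\xi_t$ be the conditional mean of $\xi_t$ given the seed and $(Y_s)_{s\le t}$. Put $\tilde\xi=(\tilde x,\tilde v)=\xi-\hat\xi$, $S_t=\E\,\tilde\xi_t\tilde\xi_t^T$ and $\bar S=\langle\tilde\xi\tilde\xi^T\rangle$. For fixed $\sigma$, Gronwall's inequality bounds $\sup_{t\le T}|\xi_t|$ by a constant times $1+|\xi_0|+\sup|W|+\sup|W'|$. With Jensen's inequality, this gives $\sup_t\E\exp\big(\kappa(|\xi_t|^2+|\hat\xi_t|^2)\big)<\infty$ for some $\kappa>0$. Such a bound implies that stochastic exponentials whose integrands grow at most linearly in $(\xi,\hat\xi)$ are martingales \cite[Sec.~6.2]{liptser}.

\vspace{1mm}
\noindent\emph{Step 1: The error covariance is diagonal in the limit.}
The process $\xi-BU$ has drift $f=(A-\delta\gamma BB^T)\xi-BF_\sigma(x)$. Its conditional mean $\hat\xi-BU$ equals $\hat\xi_0+\int\hat f\,dt+M$, where $M$ is a square-integrable martingale. Subtracting the second moments of these two processes gives
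\[
S_T-S_0=T\big\langle f\tilde\xi^T+\tilde\xi f^T\big\rangle+\delta T\,BGG^TB^T-\E M_TM_T^T .
\]
Regularity gives $\langle|F_\sigma|^2\rangle=O(\sigma^2)$. Hence
\[
A\bar S+\bar SA^T=T^{-1}\big(S_T+\E M_TM_T^T\big)+o(1)(1+\tr\bar S).
\]
Multiply by $\diag(\Lambda,I)$ and take the trace. The left side vanishes, so the positive semidefinite matrix on the right is itself $o(1)(1+\tr\bar S)$. The off-diagonal block now reads $\bar S_{vv}=\bar S_{xx}\Lambda+o(1)(1+\tr\bar S)$. Since $\bar S_{xx}\preceq\langle xx^T\rangle$ is bounded, so is $\bar S$, and $\tr S_T=o(T)$.

Along a subsequence, $\bar S\to S$ with $AS+SA^T=0$. As the $\lambda_l$ are distinct,
\begin{equation}\label{eq:S}
S=\diag(p,\Lambda p)\quad\text{for some }p\ge0,\qquad\Sigma\succeq\diag(p).
\end{equation}

\vspace{1mm}
\noindent\emph{Step 2: Proof of (i).}
Fix $Z=\diag(z_l)$ and put $h=\sqrt\delta\,G^TZ\tilde v$ and $h'=-\sqrt\delta\,C\tilde\xi$. Let $\mathcal E$ be the stochastic exponential of $\int h\cdot dW+\int h'\cdot dW'$ at time $T$. Define $\mathbb P^0$ by taking as its density the stochastic exponential of $\int h\cdot dW-\sqrt\delta\int C\xi\cdot dW'$. By Girsanov's theorem, under $\mathbb P^0$ the processes $W^0=W-\int h\,dt$ and $Y$ are Brownian motions, and $W^0$, $Y$, $\xi_0$ and the seed are independent. Comparing logarithms shows that
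\[
\mathcal E=D\,\frac{d\mathbb P^0}{d\mathbb P},
\]
where $D$ is the stochastic exponential of $\sqrt\delta\int C\hat\xi\cdot dY$. In particular $\E^0D\le1$.

Condition on $\mathcal H$, the $\sigma$-field generated by $W^0$, $Y$ and the seed. This fixes $U$, $\hat\xi$ and $D$. Equation \eqref{eq:model} becomes an ordinary integral equation with a fixed additive forcing and the vector field
\[
A\xi+B\big[\delta(GG^TZ-\gamma I)v-F_\sigma(x)\big].
\]
The divergence of this field is the constant $\delta\varrho$, where $\varrho=\sum_l(g_lz_l-\gamma)$. By Liouville's formula, the conditional density of $\xi_T$ is at most $\mathrm{const}\cdot e^{-\delta T\varrho}$. Therefore
\[
\E\big[\mathcal E\,e^{-|\tilde\xi_T|^2/T}\big]=\E^0\big[D\,e^{-|\xi_T-\hat\xi_T|^2/T}\big]\le\mathrm{const}\cdot T^me^{-\delta T\varrho}.
\]
Jensen's inequality and $\tr S_T=o(T)$ yield
\begin{equation}\label{eq:entropy}
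\varrho\le\frac1{2\delta}\big\langle|h|^2+|h'|^2\big\rangle+O\Big(\frac{\log T}{\delta T}\Big).
\end{equation}
By \eqref{eq:S}, the limit of this inequality is
\[
\sum_l\big(2g_lz_l-g_l\lambda_lp_lz_l^2-2\gamma-c_lp_l\big)\le0 .
\]
Since the $z_l$ are arbitrary, every $p_l$ is positive. The choice $z_l=1/(\lambda_lp_l)$ gives $p\in\mathcal P$.

\vspace{1mm}
\noindent\emph{Step 3: Proof of (ii).}
Fix $l$ and take $Z=z\,\mathbf e_l\mathbf e_l^T$ with $z=1/(\lambda_lp_l)$. The matrix $A'=A+\delta B(GG^TZ-\gamma I)B^T$ has two simple eigenvalues near $\pm\ii\omega_l$. Their sum is $\delta\varrho$, where now $\varrho=g_lz-\gamma+O(\delta)$. Their real spectral projector $\mathsf P$ tends to the projector onto the $(x_l,v_l)$ plane. Repeat Step 2 with
\[
h=\sqrt\delta\,G^TZ\tilde v+\delta^{-1/2}G^T(GG^T)^{-1}F_\sigma(x),\qquad h'=-\sqrt\delta\,C\mathsf P\tilde\xi ,
\]
and add $(I-\mathsf P)\xi_0$ to $\mathcal H$.

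The new term in $h$ cancels $F_\sigma$, so the vector field under $\mathbb P^0$ is $A'\xi$. It follows that $(I-\mathsf P)\xi$ is $\mathcal H$-measurable. So is $D$, whose integrand is now $\sqrt\delta\,C\big((I-\mathsf P)\xi+\mathsf P\hat\xi\big)$. Given $\mathcal H$, the Gaussian vector $\mathsf P\xi_0$ has a uniformly bounded density on the range of $\mathsf P$. Hence $\mathsf P\xi_T$ has conditional density at most $\mathrm{const}\cdot e^{-\delta T\varrho}$. Using $\mathsf P\tilde\xi_T$ in place of $\tilde\xi_T$, we obtain \eqref{eq:entropy} again.

If $\alpha<1$, then $\delta^{-2}\langle|F_\sigma|^2\rangle\to0$, so the new term does not affect the limit. In the linearized model it is absent. The limit of \eqref{eq:entropy} is $\phi_l(p_l)\le0$, that is, $p_l\ge p_l^\lin$. \hfill$\blacksquare$

\subsection{Theorem \ref{thm:upper}}

We choose coordinates in which the target law is a standard Gaussian. The dither stirs the state along spheres, and the entropy balance then determines the radial law. Steps 1--5 prove (ii), and prove (i) for $\alpha>4\max_l(r_l+s_l)-6$. For equal actions we take $r_l=s_l=1$, so this covers $\alpha>2$. Step 6 treats the remaining range $1<\alpha\le2$.

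\vspace{1mm}
\noindent\emph{Step 1: The feedback.}
Divide time into blocks of a large fixed length $T_0$, chosen so that $\omega_1T_0,\dots,\omega_mT_0,2\pi$ are rationally independent. Put $\vartheta=1-(\tau+1)/T_0$, and let $\phi_l^\vartheta$ be $\phi_l$ with $\vartheta c_l$ in place of $c_l$. For large $T_0$, the strict inequalities assumed for $p$ also hold with $\phi_l^\vartheta$. In (i), scale $p$ down until $\sum_l\phi_l^\vartheta(p_l)=0$. In (ii), lower each $p_l$ to the zero of $\phi_l^\vartheta$. The result is $p'$, which we call $p$ from now on. It tends to a positive vector as $T_0\to\infty$.

Identify $\xi$ with $y\in\mathbb C^m$ by $y_l=(x_l+\ii v_l/\omega_l)/\sqrt{p_l}$. Then $e^{At}$ multiplies $y_l$ by $e^{-\ii\omega_lt}$. The powers of $e^{AT_0}$ are dense in the torus $\mathbb T$ of coordinatewise rotations. A Hamiltonian $h$ has the field $\dot y_l=-2\ii(\omega_lp_l)^{-1}\partial h/\partial\bar y_l$.

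In each block, with time measured from its start, compute
\[
\Upsilon=\int_0^{\vartheta T_0}e^{A^Tt}C^TdY_t .
\]
This is available at time $T_0-1$. During $[T_0-1,T_0]$, apply $dU=b\,\bar u(t)\,dt$, where $\bar u$ is bounded in $t$, linear in $\Upsilon$, and satisfies
\[
\int_{T_0-1}^{T_0}e^{-At}Bb\,\bar u(t)\,dt=-\sqrt\delta\,\Pi\Upsilon,\qquad\Pi=\diag(p,\Lambda p).
\]
Such an input exists because $(A,Bb)$ is controllable. Set $\bar u=0$ if $|\Upsilon|>1/\sigma$.

Let $\mathcal O=\int_0^{\vartheta T_0}e^{A^Tt}C^TCe^{At}dt$, and define
\[
\mathsf M=\gamma\int_0^{T_0}e^{-At}BB^Te^{At}dt+\Pi\mathcal O,\qquad
\mathsf V=\int_0^{T_0}e^{-At}BGG^TB^Te^{-A^Tt}dt+\Pi\mathcal O\Pi .
\]
Let $\mathcal L_0$ be the Ornstein--Uhlenbeck generator with drift $-\mathsf M\xi/T_0$ and covariance rate $\mathsf V/T_0$. In the coordinates $y$, averaging a symmetric matrix over $\mathbb T$ removes its off-diagonal $2\times2$ blocks and replaces each diagonal block by half its trace times the identity. The average of $\mathcal L_0$ is therefore
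\begin{equation}\label{eq:Lbar}
\bar{\mathcal L}_0=\frac14\sum_l\big(\mathsf A_l\nabla_l^2-\mathsf D_l\,y_l\cdot\nabla_l\big),\qquad
\mathsf A_l=\frac{g_l}{\lambda_lp_l}+\vartheta c_lp_l,\quad\mathsf D_l=2\gamma+2\vartheta c_lp_l ,
\end{equation}
where $\nabla_l$ is the gradient in the plane of $y_l$. Since $\mathsf A_l-\mathsf D_l=\phi_l^\vartheta(p_l)$, we have
\begin{equation}\label{eq:balance}
\sum_l\mathsf A_l=\sum_l\mathsf D_l .
\end{equation}
The coefficients of $\mathcal L_0-\bar{\mathcal L}_0$ tend to zero as $T_0\to\infty$. We fix $T_0$ so large that the drift matrix of $\mathcal L_0$ is negative definite in the coordinates $y$.

\vspace{1mm}
\noindent\emph{Step 2: The dither.}
Let $X_1,\dots,X_{2m-2}$ be the Hamiltonian fields of the real and imaginary parts of $y_m^{r_l}\bar y_l^{s_l}$, $l<m$. Let $d_j$ be the degree of the $j$th Hamiltonian, and $d=\max_jd_j$. These fields are divergence free, and $\sum_jX_j^2$ commutes with $\mathbb T$. They conserve $|y|^2$, because $r_l/(\omega_mp_m)=s_l/(\omega_lp_l)$.

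Lemma \ref{lem:pulse} gives pulses $\psi_j$ such that the field $X_j'$ of $h_{\psi_j}$ is $X_j+O(|y|^{d_j})$. Fix $K>0$. In each block, draw independent fair signs $\varsigma_j$ and add to $dU/dt$ the dither
\[
\sigma^{-1}\sum_j\varsigma_ja_j\psi_j(t)\,b,\qquad a_j=\sqrt{2KT_0\delta}\;\sigma^{2-d_j}.
\]
Put $a=\max_ja_j$. Since $\alpha>4d-6\ge2d-2$,
\begin{equation}\label{eq:small}
a/\sigma\quad\text{and}\quad a^2/(\sigma\sqrt\delta)\quad\text{are bounded by positive powers of }\sigma .
\end{equation}
In (ii) we omit the dither, so that $K=a=0$.

Let $\Phi^{\mathbf a}$ be the time-$T_0$ map of $\ddot x=-\nabla V(x)+\sum_j\mathbf a_j\psi_j(t)b$, and let $\Phi=\Phi^0$. The maps $\Phi^{-1}\Phi^{\mathbf a}$ are symplectic, and their derivative in $\mathbf a_j$ at zero is $X_j'$. The coefficient of $\mathbf a_j^2$ in their Taylor expansion is therefore $\frac12(DX_j')X_j'+Z_j$, where $Z_j$ is a symplectic vector field. We absorb these fields into the local symplectic map $\tilde\Phi=\Phi\circ\exp(\sum_ja_j^2Z_j)$, which does not depend on the signs. For $\mathbf a_j=\varsigma_ja_j$, the terms of odd order and the mixed quadratic terms have mean zero. Hence, near the origin,
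\begin{equation}\label{eq:taylor}
\tilde\Phi^{-1}\Phi^{\mathbf a}=\mathrm{id}+\sum_j\varsigma_ja_jX_j'+O(a^2),\qquad
\E\,\tilde\Phi^{-1}\Phi^{\mathbf a}=\mathrm{id}+\frac12\sum_ja_j^2(DX_j')X_j'+O(a^4).
\end{equation}

We use the Birkhoff normal form \cite[App.~7]{arnold} in the following version. Suppose that a symplectic map depends smoothly on a parameter. Suppose also that, at parameter zero, it fixes the origin and its linear part is a rotation whose angles, together with $2\pi$, are rationally independent. Then for every $N$ and all small parameters, there is a local symplectic change of variables $\Theta$ that conjugates it, up to $O(|y|^N)$, to the time-one map of a Hamiltonian that is a polynomial in $|y_1|^2,\dots,|y_m|^2$. At parameter zero, $\Theta=\mathrm{id}+O(|y|^2)$. The dependence on the parameter is smooth, since the construction has finitely many steps with nonzero divisors. We apply this to $\tilde\Phi$, with parameters $a_j^2$ and $N>\alpha+3$.

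\vspace{1mm}
\noindent\emph{Step 3: One block.}
Put $R=\sigma^{-\kappa}$. In every block that meets $[0,T]$, require the increments of $W$ and $W'$ from the start of the block to stay below $R$. This event fails with probability $O(\sigma^\infty)$, and we condition on it. The blocks remain independent, the noise remains symmetric, and covariances of Wiener integrals change by $O(\sigma^\infty)$.

Consider a block that starts at $|y|\le R$ and ends at $y^+$. We write $o^*(s)$ for a quantity that is $O(s\,\sigma^{\kappa_1}R^{\kappa_2})$, where $\kappa_1>0$ and $\kappa_2$ depend only on $\alpha$, $N$ and the $d_j$. Finitely many exponents occur, and we fix $\kappa>0$ so small that $o^*(s)=o(s)$ in every case. A subscript $\sigma$ on a map denotes rescaling, as in $\Phi_\sigma(y)=\sigma^{-1}\Phi(\sigma y)$. On balls of radius $O(R)$ we have, in $C^3$, both $\Theta_\sigma=\mathrm{id}+o^*(1)$ and $\tilde\Phi_\sigma^{\pm1}=e^{\pm AT_0}+o^*(1)$.

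Write $y^+=\tilde\Phi_\sigma(y+\Gamma_1+\Gamma_2)$, where $\Gamma_1=\tilde\Phi_\sigma^{-1}\Phi^{\mathbf a}_\sigma(y)-y$. By \eqref{eq:small}, \eqref{eq:taylor} and homogeneity of the $X_j$,
\[
\Gamma_1=\sqrt{2KT_0\delta}\sum_j\varsigma_jX_j(y)+o^*(\sqrt\delta),\qquad
\E\Gamma_1=KT_0\delta\sum_j(DX_j)X_j(y)+o^*(\delta).
\]

To find $\Gamma_2$, let $\xi^0_t=e^{At}\xi+o^*(1)$ be the trajectory with the same start $\xi$ and the same dither, but without damping, noise or feedback. By Gronwall's inequality, $\Delta_t=\xi_t-\xi_t^0$ is $O(\sqrt\delta R)$, and the cut-off is inactive. Moreover,
\begin{align*}
d\Delta&=A_t\Delta\,dt+B\big[-\delta\gamma v\,dt+b\,\bar u\,dt+\sqrt\delta\,G\,dW\big]+O(\sigma|\Delta|^2)\,dt,\\
\Upsilon&=\sqrt\delta\,\mathcal O\xi+\int_0^{\vartheta T_0}e^{A^Tt}C^TdW'+o^*(\sqrt\delta).
\end{align*}
Here $A_t=A+o^*(1)$ is the linearization along $\xi^0$, which does not depend on the noise. Variation of constants, followed by a Taylor expansion of $\tilde\Phi_\sigma^{-1}$ at $\xi^0_{T_0}$, gives
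\[
\Gamma_2=\sqrt\delta\,\mathsf N-\delta\,\mathsf M\xi+o^*(\delta).
\]
For given signs, $\mathsf N$ is linear in the noise paths. Integration by parts shows that
\[
\mathsf N=\int_0^{T_0}e^{-At}BG\,dW-\Pi\int_0^{\vartheta T_0}e^{A^Tt}C^TdW'+o^*(1).
\]
Thus, given the signs, $\mathsf N$ has mean exactly zero and covariance $\mathsf V+o^*(1)$.

Let $f$ be smooth and $\mathbb T$-invariant, and let $\|f\|_y$ be its $C^3$ norm on the centered ball of radius $|y|+1$. The normal form conserves every $|y_l|$, so
\[
f(\Theta_\sigma y^+)=f\big(\Theta_\sigma(y+\Gamma_1+\Gamma_2)\big)+o^*(\delta)\|f\|_y .
\]
Since $|\Gamma_1+\Gamma_2|^3=o^*(\delta)$, a second-order expansion gives
\begin{equation}\label{eq:step}
\E f(\Theta_\sigma y^+)-f(\Theta_\sigma y)=\delta T_0\Big(\mathcal L_0+K\sum_jX_j^2\Big)f(y)+o^*(\delta)\|f\|_y .
\end{equation}

\vspace{1mm}
\noindent\emph{Step 4: Moments and limit laws.}
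Let $y^k$ be the state at the start of block $k$, and take $f=|y|^{2q}$ for an integer $q\ge1$. Then $X_jf=0$, and the drift of $\mathcal L_0$ is negative definite. For small $\sigma$ and $|y|\le R$, \eqref{eq:step} therefore gives
\[
\E f(\Theta_\sigma y^+)\le(1-k_q\delta)f(\Theta_\sigma y)+k_q'\delta ,
\]
with positive constants that do not depend on $K$. Let $k^*$ be the first $k$ with $|y^k|>R$. By iteration, $\E[\,|y^k|^{2q};\,k\le k^*]$ is bounded uniformly in $k$. Hence $\mathbb P(k^*\le T/T_0+1)=O(TR^{-2q})$ for every $q$, and this probability is $O(\sigma^\infty)$.

The restoring force and the control are always $O(1/\sigma)$. So, without conditioning, each moment of $\sup_{t\le T+T_0}|\xi_t|$ is bounded by a power of $1/\sigma$. By the Cauchy--Schwarz inequality, both exceptional events contribute $O(\sigma^\infty)$ to all moments. Outside them, the state within block $k$ is $e^{At}y^k+o(1)$. Therefore
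\begin{equation}\label{eq:moments}
\limsup_{\sigma\to0}\ \sup_{t\le T}\E|\xi_t|^{2q}\quad\text{is bounded independently of }K .
\end{equation}

Let $\mu_K$ be any limit of the law of $y^k$ averaged over the blocks. Since $y^{k+1}=e^{AT_0}y^k+o(1)$, it is $\mathbb T$-invariant. It is then also the limit of the averaged law in continuous time. Sum \eqref{eq:step} over the blocks for an invariant $f$ of compact support, and divide by $\delta T\to\infty$. Averaging the operator over $\mathbb T$ gives
\begin{equation}\label{eq:stationary}
\int\Big(\bar{\mathcal L}_0+K\sum_jX_j^2\Big)f\,d\mu_K=0 .
\end{equation}
This extends to all $f\in C_c^\infty$, because the operator commutes with $\mathbb T$. In (ii) we have $K=0$ and $\mathsf A_l=\mathsf D_l$. So $\mu_0$ is the stationary law of an Ornstein--Uhlenbeck process, namely the standard Gaussian on $\mathbb R^{2m}$. This proves (ii).

\vspace{1mm}
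\noindent\emph{Step 5: Strong stirring.}
The operator in \eqref{eq:stationary} is elliptic, so $\mu_K$ has a smooth density $\rho_K$. Let $\chi$ be a smooth radial cut-off, so that $X_j\chi=0$. Put $f=\chi^{2n}\rho_K$ in \eqref{eq:stationary}. Integration by parts and Young's inequality give
\[
\|\nabla(\chi^n\rho_K)\|_2^2+K\sum_j\|\chi^nX_j\rho_K\|_2^2\le\mathrm{const}\cdot\|\chi^{n-1}\rho_K\|_2^2,
\]
with a constant independent of $K$. Since $n=m+1$, the H\"older and Sobolev inequalities in $\mathbb R^{2m}$ give
\[
\|\chi^{n-1}\rho_K\|_2\le\|\chi^n\rho_K\|_{2m/(m-1)}^{m/n}\,\|\rho_K\|_1^{1/n}\le\mathrm{const}\cdot\|\nabla(\chi^n\rho_K)\|_2^{m/n}.
\]
As $m/n<1$, the $\rho_K$ are bounded in $H^1_{\rm loc}$, and $X_j\rho_K\to0$ in $L^2_{\rm loc}$ as $K\to\infty$.

By \eqref{eq:moments}, the $\mu_K$ are tight. Any limit $\mu$ has a $\mathbb T$-invariant density $\rho\in H^1_{\rm loc}$ with $X_j\rho=0$. Where all $y_l\ne0$, at least one of the two fields of the $l$th monomial changes $|y_m|^2$ and $|y_l|^2$ at opposite nonzero rates. On that set, the $X_j$ and the generators of $\mathbb T$ thus span the tangent spaces of the spheres. Hence $\rho$ is radial.

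For radial $f$, \eqref{eq:stationary} gives $\int\bar{\mathcal L}_0f\,d\mu=0$. By \eqref{eq:Lbar} and \eqref{eq:balance}, the average of $\bar{\mathcal L}_0$ over the orthogonal group is a positive multiple of $\nabla^2-y\cdot\nabla$. Therefore
\begin{equation}\label{eq:stein}
\int(\nabla^2-y\cdot\nabla)f\,d\mu=0
\end{equation}
for radial $f$, and by symmetry for all $f\in C_c^\infty$. Thus $\mu$ is the standard Gaussian. A diagonal argument gives a function $K(\sigma)\to\infty$ that grows so slowly that the averaged laws converge to $\mu$, the moment bounds persist, and $a=o(\sigma)$. Since $x_l=\sqrt{p_l}\,\mathrm{Re}\,y_l$, the assertion follows.

\vspace{1mm}
\noindent\emph{Step 6: Equal actions and $1<\alpha\le2$.}
We keep the feedback and use a deterministic dither. Since the $\omega_lp_l$ are equal, unitary maps of $y$ are symplectic. Let $H$ be a Hermitian matrix that is diagonal in the discrete Fourier basis. Choose its eigenvalues to have sum zero, with the $m-1$ differences from the last one rationally independent. Then $H$ has zero diagonal, and $X(y)=\ii Hy$ is the Hamiltonian field of a combination of the monomials $y_j\bar y_l$, $j\ne l$. The same is true of $e^{AkT_0}Xe^{-AkT_0}$.

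By Lemma \ref{lem:pulse}, this last field is the linear part of the field of $h_{\psi^k}$, for pulses $\psi^k$ in a bounded subset of a fixed finite-dimensional space. In block $k$, apply the dither $\sigma^{-1}a\,\psi^k(t)b$ with $a=KT_0\delta$. Since $\alpha>1$, we have $a/\sigma=o^*(1)$ and $a^2/\sigma=o^*(\delta)$. In Step 3 we can now take $\tilde\Phi=\Phi$. The term $\Gamma_2$ is as before, and
\[
\Gamma_1=KT_0\delta\,e^{AkT_0}Xe^{-AkT_0}y+o^*(\delta).
\]
Since $\alpha\le2$, the normal form reads
\[
\Theta_\sigma\Phi_\sigma\Theta_\sigma^{-1}=e^{AT_0}(\mathrm{id}+\sigma^2T_0X_0)+o^*(\delta),
\]
where $X_0$ is the field of a $\mathbb T$-invariant quartic Hamiltonian. Put $\tilde y^k=e^{-AkT_0}\Theta_\sigma y^k$. For every smooth $f$, the expansion of Step 3 gives
\[
\E\big[f(\tilde y^{k+1})\,\big|\,y^k\big]-f(\tilde y^k)=\delta T_0\big(\mathcal L_0^k+KX+\sigma^{2-\alpha}X_0\big)f(\tilde y^k)+o^*(\delta)\|f\|_{y^k},
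\]
where $\mathcal L_0^k$ is $\mathcal L_0$ written in the rotated frame.

Both $X$ and $X_0$ conserve $|y|$, so the moment bounds of Step 4 hold. Over any fixed number of blocks, $\tilde y^k$ moves by $o(1)$. As that number grows, the mean of the $\mathcal L_0^k$ tends to $\bar{\mathcal L}_0$, uniformly in the starting block. Hence any limit $\tilde\mu_K$ of the averaged law of $\tilde y^k$ satisfies
\[
\int\big(\bar{\mathcal L}_0+KX+\mathbf 1_{\{\alpha=2\}}X_0\big)f\,d\tilde\mu_K=0,\qquad f\in C_c^\infty .
\]
The corresponding limit law of $y$ is the $\mathbb T$-average of $\tilde\mu_K$, since it is $\mathbb T$-invariant and has the same distribution of $(|y_l|)_l$. We may average $\tilde\mu_K$ over the common rotations $y\mapsto e^{\ii\varphi}y$ without affecting either statement.

Let $\mu$ be a limit of $\tilde\mu_K$ as $K\to\infty$. Dividing the last equation by $K$ shows that $\mu$ is invariant under $e^{\ii Ht}$. These maps and the common rotations generate a dense subgroup of the torus $\mathbb T'$ of unitary matrices that are diagonal in the Fourier basis. So $\mu$ is $\mathbb T'$-invariant.

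For $\mathbb T'$-invariant $f$ we have $Xf=0$, so $\int(\bar{\mathcal L}_0+\mathbf 1_{\{\alpha=2\}}X_0)f\,d\mu=0$, and we may average this operator over $\mathbb T'$. The average of $X_0$ annihilates $f$, since two $\mathbb T'$-invariant functions Poisson commute. All entries of the Fourier basis have the same modulus. Hence the averages of $\diag(\mathsf A_l)$ and $\diag(\mathsf D_l)$ are scalar matrices, and they are equal by \eqref{eq:balance}. This gives \eqref{eq:stein} for invariant $f$, and then for all $f$. We conclude as in Step 5. \hfill$\blacksquare$

\subsection{Corollary \ref{cor:risk}}

Regularity lets second moments pass to the limit, so the first bound follows from Theorem \ref{thm:lower}(i). The second moment equals $\int_0^1\VaR_\varepsilon^2\,d\varepsilon$, and $\int_0^1\nu_\varepsilon^2\,d\varepsilon=1$. This gives the bound on the supremum. Achievability follows from Theorem \ref{thm:upper}(i), whose admissible vectors are dense in $\mathcal P$. If $C=0$, the constraint is $\sum_lg_l/(\lambda_lp_l)\le2\gamma m$, and the Cauchy--Schwarz inequality gives \eqref{eq:pair} as a lower bound. It is approached by taking $p_l$ proportional to $\sqrt{g_l/\lambda_l}\,/|q_{il}-q_{jl}|$, and letting $p_l\to\infty$ when $q_{il}=q_{jl}$. \hfill$\blacksquare$

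\subsection{Theorem \ref{thm:threshold}}

The number $\Psi(s)$ is the positive zero of $p\mapsto\eta^2s^2/p-2\gamma-cp$. Thus $p_l^\lin=\Psi(\lambda_l^{-1/2})$, and the case $\alpha<1$ follows from parts (ii) of Theorems \ref{thm:lower} and \ref{thm:upper}. For $p>0$ with mean $\bar p$, the Cauchy--Schwarz inequality gives
\[
\frac1m\sum_l\phi_l(p_l)\ge\frac{\eta^2\bar s^2}{\bar p}-2\gamma-c\bar p ,
\]
with equality when the $\omega_lp_l$ are equal. Hence $\bar p\ge\Psi(\bar s)$ on $\mathcal P$, and Theorem \ref{thm:lower}(i) gives $\mathcal J\ge\Psi(\bar s)$. Conversely, for any $\bar p>\Psi(\bar s)$, Theorem \ref{thm:upper}(i) applies to $p_l=\bar p/(\bar s\,\omega_l)$ with $\alpha_0=1$. \hfill$\blacksquare$

\end{document}
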